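\documentclass[onecolumn,amsmath,amssymb,pre,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}

\begin{document}

\title{Hidden inherited modes set the optimal accuracy of population growth rate inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The growth rate of a population can be inferred from generation times recorded along isolated lineages. Existing model-free estimators are biased when lineages are short, and are taken over by a few extremal samples when lineages are long. We determine how much of this error is unavoidable when generation times are driven by an unobserved Markov phenotype of any dimension. Let $s_1\ge s_2\ge\cdots$ bound the subleading singular values of the next-generation operator, and let $D$ bound the exponential growth rate of the second moment of the lineage weights. For summable $s_j$, we prove that the minimax error from $M$ lineages of $n$ divisions is, up to constant factors, $\min_{k\le n}[\,b_k+e^{Dk/2}/\sqrt{M(n-k+1)}\,]$. Here $b_k$ is the product of the first $k-1$ terms of $s_1,s_1,s_2,s_2,\dots$. For any $s_j\to0$ the formula holds up to a factor subexponential in the optimal $k$. The unavoidable finite-time bias therefore decays faster than any exponential, and $N=Mn$ cell cycles give error $N^{-1/2+o(1)}$, even from one lineage. Extremal events still have a cost: the rate $N^{-1/2}$ is attainable only if finitely many $s_j$ are nonzero. Finally, we give an explicit estimator that reaches $N^{-1/2+o(1)}$ with no knowledge of the phenotype, its spectrum, or $D$.
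\end{abstract}

\maketitle

\section{Introduction}

The fitness of a microbial strain in a constant environment is usually summarized by its long-term growth rate,
\begin{equation}
\Lambda=\lim_{t\to\infty}\frac1t\ln\mathcal N(t),
\end{equation}
where $\mathcal N(t)$ is the expected population size. For independent generation times, $\Lambda$ solves the Euler--Lotka equation $2\,\E[e^{-\Lambda\tau}]=1$ \cite{powell}. In that case $N$ observed cell cycles determine $\Lambda$ with an error of order $N^{-1/2}$.

Generation times are correlated, however, because cells inherit their size, their proteins, and other variables that an experiment does not record. Let $T_n=\tau_1+\dots+\tau_n$ be the time taken by $n$ divisions along a lineage, such as one followed in a mother machine. The Euler--Lotka equation is then replaced by \cite{levien,pigolotti}
\begin{equation}\label{eq:gel}
\phi(-\Lambda)=-\ln2,\qquad \phi(z)=\lim_{n\to\infty}\frac1n\ln\E[e^{zT_n}].
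\end{equation}
Fixing $n$ and averaging over $M$ lineages gives the estimator of the fixed-divisions ensemble (FDE) \cite{pigolotti}. The fixed-time ensemble gives a dual estimator \cite{levien}.

GrandPre, Levien and Amir \cite{gla} identified two systematic errors in these estimators. One is a finite-time bias of order $1/n$, whose leading term they fit and subtract. The other is a nonlinear averaging bias. It appears when $n$ exceeds a multiple of $\ln M$ and the sample average freezes, as in the Random Energy Model (REM) \cite{derrida}. Their analysis concerns particular estimators. It leaves open how accurately the data determine $\Lambda$, and which of the two errors a better method could avoid.

In this paper we answer that question for hidden Markov phenotypes, the modeling framework of Ref.~\cite{gla}. Section~\ref{sec:main} gives a formula for the smallest worst-case error of any estimator, as a function of the number and length of the lineages. The formula has two terms. Section~\ref{sec:bias} treats the first, a finite-time bias equal to a product of singular values. Section~\ref{sec:noise} treats the second, which is the cost of extremal lineages, and compares it with the REM. Section~\ref{sec:adaptive} gives an explicit estimator that needs no prior information. Earlier work and the origins of our tools are discussed in Appendix~\ref{app:other}. The remaining appendices contain the derivations.

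\section{Hidden phenotypes and error decomposition}\label{sec:main}

The $i$th cell of a lineage is born with a phenotype $x_{i-1}$ in a standard Borel space. Given the past, its generation time $\tau_i$ and the phenotype $x_i$ of the tracked daughter are drawn jointly from a fixed kernel that depends only on $x_{i-1}$. The case $\tau_i=\tau(x_{i-1})$ is the one in Ref.~\cite{gla}. The phenotype is stationary, with law $\pi$. We assume that the cell cycle has a minimal duration, and choose units so that $\tau_i\ge1$.

The data are $\tau_1,\dots,\tau_n$ from each of $M$ independent lineages, and we write $N=Mn$. The phenotypes are not observed. Neither their space nor their kernel is known.

Define the next-generation operator on $L^2(\pi)$, and its moments, by
\begin{equation}\label{eq:K}
(K_\ell f)(x)=2\,\E[e^{-\ell\tau_1}f(x_1)\mid x_0=x],\qquad
Y_j(\ell)=2^j\,\E[e^{-\ell T_j}]=\langle1,K_\ell^j1\rangle .
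\end{equation}
We have $\|K_\ell\|\le2$ for $\operatorname{Re}\ell\ge0$. Put $K=K_\Lambda$, with $\Lambda$ given by Eq.~\eqref{eq:gel}. Let $H=K_0/2$ be the transition operator of the phenotype, and let $\Pi$ be the orthogonal projection on constants. For an operator $T$, let $\sigma_j(T)$ be its distance in norm from the operators of rank at most $j$. For compact $T$, the numbers $\sigma_0\ge\sigma_1\ge\cdots$ are its singular values.

\subsection{The class of models}

Fix $A\ge1$, $D\in(0,\ln2)$, and a nonincreasing sequence $s_j\ge0$ with $s_j\to0$. The class $\cM$ consists of all models, on all phenotype spaces, with the following properties.
\begin{enumerate}
\item[(i)] \emph{Relaxation.} We have $\E[\tau]\le A$. There is a rank-one operator $P$ with $\langle1,P1\rangle\ge1/A$ such that, for all $j\ge0$,
\[
\|H^j-\Pi\|\le Ae^{-j/A},\qquad \|K^j-P\|\le Ae^{-j/A}.
\]
\item[(ii)] \emph{Weight fluctuations.} $\|(2K_{2\Lambda})^j\|\le Ae^{Dj}$ for all $j\ge0$.
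\item[(iii)] \emph{Inherited modes.} $\sigma_j(K)\le s_j$ for all $j\ge1$.
\end{enumerate}

These conditions are mild. Suppose that $\E[\tau]<\infty$ and that $(x_0,x_1)$ has a positive, square-integrable density relative to $\pi\otimes\pi$. Then each $K_\ell$ with $\ell\ge0$ is a Hilbert--Schmidt operator with a positive kernel. By Jentzsch's theorem \cite{schaefer}, such an operator has an algebraically simple positive eigenvalue that exceeds the rest of its spectrum in modulus, with positive left and right eigenfunctions. By Eq.~\eqref{eq:K}, this eigenvalue is $2e^{\phi(-\ell)}$. Hence (i)--(iii) hold for some $A$, with $s_j=O(j^{-1/2})$ and
\begin{equation}\label{eq:D}
D=\ln4+\phi(-2\Lambda).
\end{equation}
This number lies in $[0,\ln2-\Lambda]$. If it is zero, any positive $D$ may be used.

If $\tau_1=\tau(x_0)$, then $K$ is $H$ followed by multiplication by $2e^{-\Lambda\tau}$, so $\sigma_j(K)\le2\sigma_j(H)$. For $j\ge1$, the $\sigma_j(H)$ are the canonical correlations between the phenotypes of mother and daughter \cite{lancaster}. For a Gaussian autoregressive phenotype with correlation $c$, they equal $|c|^j$. Thus $s_j$ measures how faithfully the $j$th mode of the phenotype is inherited.

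Below, $C$ denotes a constant that depends only on $A$, $D$ and $(s_j)$. Its value may change from line to line.

\subsection{Error decomposition}

We use the root-mean-square error, as in Ref.~\cite{gla}, and optimize over all estimators:
\begin{equation}
\varepsilon_*(M,n)=\inf_{\hat\Lambda}\ \sup_{\cM}\ \sqrt{\E[(\hat\Lambda-\Lambda)^2]}.
\end{equation}
Define
\begin{equation}\label{eq:E}
b_k=\prod_{j=1}^{k-1}s_{\lceil j/2\rceil},\qquad
v_k=\frac{e^{Dk/2}}{\sqrt{M(n-k+1)}},\qquad
\cE(M,n)=\min_{1\le k\le n}\,(b_k+v_k).
\end{equation}
Let $k_*$ be the least $k\le n$ with $b_k\le v_k$, or $k_*=n$ if there is none.

\begin{theorem}\label{thm:main}
Let $A\ge A_0(D)$, where $A_0(D)$ is a sufficiently large constant. There are $C$ and $n_0$ such that, for all $M\ge1$ and $n\ge n_0$,
\begin{equation}\label{eq:general}
\frac{\cE(M,n)}{Ck_*^2}\le\varepsilon_*(M,n)\le C\exp\Big(C\sum_{j\le k_*}s_j\Big)\,\cE(M,n).
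\end{equation}
If $\sum_js_j<\infty$, then
\begin{equation}\label{eq:sharp}
C^{-1}\cE(M,n)\le\varepsilon_*(M,n)\le C\,\cE(M,n).
\end{equation}
\end{theorem}

Both correction factors in Eq.~\eqref{eq:general} are $e^{o(k_*)}$. The index $k$ is the number of consecutive generations that the estimator examines together. The term $b_k$ is the uncertainty that remains when their joint law is known exactly, and $v_k$ is the error due to sampling that law. We treat the two terms in turn and combine them in Sec.~\ref{sec:proof}.

\section{Finite duration bias ($b_k$)}\label{sec:bias}

\subsection{Extrapolation from short lineages}

The FDE solves $Y_n(\ell)=1$. Its $1/n$ bias arises because $Y_n(\Lambda)$ tends to $\langle1,P1\rangle$, which need not equal one. A better use of the data is to ask for which $\ell$ the whole list $Y_0(\ell),\dots,Y_k(\ell)$ could begin a sequence that converges to a positive limit.

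\begin{proposition}\label{prop:extra}
Take two models in $\cM$, and mark the second by a tilde. For each $C_1$ there are $C$ and $k_0$ such that, if $k\ge k_0$ and $|\ell-\Lambda|\le C_1/k$, then
\begin{equation}\label{eq:extra}
|\ell-\Lambda|\le\Gamma_k\Big[b_k+\sum_{j=0}^k|Y_j(\ell)-\tilde Y_j(\tilde\Lambda)|\Big],\qquad
\Gamma_k=C\exp\Big(C\sum_{j\le k}s_j\Big).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:extra}. Informally, a difference between two models can stay unseen for one more generation only by moving into a new hidden direction. Each such move costs one singular value. The two models together supply each $s_j$ twice, which explains the form of $b_k$.

\subsection{Lineages that cannot be told apart}

The next result shows that this mechanism does occur. We set $v_{n+1}=\infty$.

\begin{proposition}\label{prop:pair}
Let $A\ge A_0(D)$. There is $k_0$ such that, for $k_0\le k\le n+1$, the class $\cM$ contains two models with the following properties.
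\begin{enumerate}
\item[(a)] They give the same law to $k-1$ consecutive generation times.
\item[(b)] The relative entropy between their laws for the full data set is at most $1/2$.
\item[(c)] Their growth rates differ by at least $\min(b_{k-1},v_k)/(Ck^2)$.
\end{enumerate}
The factor $k^2$ can be omitted if $\sum_js_j<\infty$.
\end{proposition}

The models are built in Appendix~\ref{app:pair}. In both, a fluctuation of one generation time is stored in a hidden loop of about $k/2$ modes. They differ only in the weight of a second trip around the loop. The stored signal is passed on more faithfully by cells that divide quickly. It therefore acts mainly on the rare lineages that dominate the population.

Taking $k=n+1$ shows that even infinitely many lineages of $n$ divisions leave an uncertainty of order $b_n$, up to the stated factor. Since $s_j\to0$, this decays faster than any exponential in $n$.

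\section{Sampling error ($v_k$) and connection to the Random Energy Model}\label{sec:noise}

Let $\hat Y_j(\ell)$ be the average of $2^je^{-\ell T}$ over all $M(n-j+1)$ windows of $j$ consecutive generations, where $T$ is the duration of the window. Windows may overlap, and $\hat Y_0=1$.

\begin{proposition}\label{prop:noise}
There is $\delta_0>0$ such that, for every model in $\cM$, $1\le j\le n$ and $0<\delta\le\delta_0$,
\begin{equation}
\Big(\E\sup_{|\ell-\Lambda|\le\delta}|\hat Y_j(\ell)-Y_j(\ell)|^2\Big)^{1/2}\le Ce^{Cj\delta}\,v_j .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:noise}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Only finitely many $s_j$ exceed one, so $b_{k'}\le Cb_k$ for $k'\ge k$. Also $e^{D/2}v_{k-1}\le v_k\le2v_{k-1}$. For $k<k_*$ these facts give $Cb_k\ge b_{k_*}$ and $Cb_k\ge b_{k_*-1}>v_{k_*}/2$. For $k>k_*$ they give $v_k\ge v_{k_*}\ge b_{k_*}$. Hence
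\begin{equation}\label{eq:cross}
\cE\le b_{k_*}+v_{k_*}\le C\cE .
\end{equation}
Since $1\le n/(n-k+1)\le k$, we also have
\begin{equation}\label{eq:v}
N^{-1/2}e^{Dk/2}\le v_k\le\sqrt k\,N^{-1/2}e^{Dk/2}.
\end{equation}
Let $k_0$ be large, and take $n_0=k_0$.

\emph{Upper bound.} Put $k=\max(k_*,k_0)$. Equations~\eqref{eq:cross} and \eqref{eq:v} give $b_k+v_k\le C\cE$. Let $\hat\Lambda$ be the smallest minimizer over $\ell\in[0,\ln2]$ of the continuous function
\begin{equation}\label{eq:mindist}
\inf_{\cM}\ \sum_{j=0}^k|\hat Y_j(\ell)-\tilde Y_j(\tilde\Lambda)|,
\end{equation}
where the infimum is over the tilded model. Set $\eta(\ell)=\sum_{j\le k}|\hat Y_j(\ell)-Y_j(\ell)|$. The minimum is at most $\eta(\Lambda)$, because the true model is a competitor.

We have $\sum_{j\le k}v_j\le Cv_k$. By Proposition~\ref{prop:noise}, the event $\eta(\Lambda)>1/(4A)$ therefore has probability at most $Cv_k^2$. It contributes at most $Cv_k^2$ to the mean squared error.

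By (i), every model in $\cM$ has $\tilde Y_k(\tilde\Lambda)\in[1/(2A),C]$. Outside the event just considered, both $\hat Y_k(\Lambda)$ and $\hat Y_k(\hat\Lambda)$ thus lie in $[1/(4A),C]$. Every window of $k$ generations lasts at least $k$ time units, so $|\hat\Lambda-\Lambda|\le C_1/k$, with $C_1$ depending only on $A$. Proposition~\ref{prop:extra} now gives
\[
|\hat\Lambda-\Lambda|\le\Gamma_k\big[b_k+\eta(\Lambda)+\eta(\hat\Lambda)\big].
\]
Proposition~\ref{prop:noise} with $\delta=C_1/k$ bounds the root-mean-square error by $C\Gamma_k(b_k+v_k)$. This proves both upper bounds.

\emph{Lower bound.} We use Le Cam's two-point argument \cite{tsybakov}. Suppose two data laws have relative entropy at most $1/2$, and their growth rates differ by $\Delta$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of them, any estimator then misses by at least $\Delta/2$ with probability at least $1/4$. Hence $\varepsilon_*\ge\Delta/4$. There are three cases.

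If $b_k>v_k$ for all $k\le n$, apply Proposition~\ref{prop:pair} with $k=n+1$, and note that $b_n\ge\cE/2$.

If $b_{k_*}\le v_{k_*}$ and $k_*\ge k_0$, apply it with $k=k_*$. Here $\min(b_{k_*-1},v_{k_*})\ge v_{k_*}/2\ge\cE/4$.

If $k_*<k_0$, then $\cE\le CN^{-1/2}$. Take independent generation times with two possible values, chosen so that the quantity in Eq.~\eqref{eq:D} is below $D$. Changing their probabilities by a small multiple of $N^{-1/2}$ keeps the model in $\cM$ and the relative entropy below $1/2$. By the Euler--Lotka equation, it changes $\Lambda$ by at least $N^{-1/2}/C$. \qed

\subsection{The cost of extremal lineages}

Let $k_N$ be the least $k$ with $b_k\le N^{-1/2}$. Because $s_j\to0$, we have $k_N=o(\ln N)$.

\begin{corollary}\label{cor}
Let $A\ge A_0(D)$. If $s_j=0$ for some $j$, then $\varepsilon_*$ is of exact order $N^{-1/2}$ for all sufficiently large $n$. Otherwise $k_N\to\infty$, and for any design with $n\ge k_N$,
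\begin{equation}\label{eq:cor}
\varepsilon_*(M,n)=N^{-1/2}\exp\Big[\Big(\frac D2+o(1)\Big)k_N\Big]\qquad(N\to\infty).
\end{equation}
\end{corollary}

\begin{proof}
In the first case $b_k=0$ for some fixed $k$, and Eqs.~\eqref{eq:sharp} and \eqref{eq:v} apply. In the second case, Eq.~\eqref{eq:v} gives $k_*\le k_N$ and $b_{k_*}\le v_{k_*}$. Fix $\epsilon\in(0,1)$ and let $k\le(1-\epsilon)k_N$. The ratio $b_{k_N-1}/b_k$ contains at least $\epsilon k_N-2$ factors that tend to zero uniformly. Thus $b_k>2^{k_N}N^{-1/2}\ge v_k$ for large $N$, and $k_*/k_N\to1$. Now use Eqs.~\eqref{eq:general}, \eqref{eq:cross} and \eqref{eq:v}.
\end{proof}

Table~\ref{tab} evaluates these results for three spectra. In every case the error is $N^{-1/2+o(1)}$, even for $M=1$.

\begin{table}[h]
\caption{Leading behavior of the finite-time bias, and of the optimal error for sufficiently long lineages. Each row describes the whole class with the given bound $s_j$. The second column names phenotypes that obey such a bound.}\label{tab}
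\begin{ruledtabular}
\begin{tabular}{llll}
$s_j$ & Example & $\ln b_n$ & $\ln(\sqrt N\,\varepsilon_*)$\\ \hline
eventually zero & finitely many states & $-\infty$ & $O(1)$\\
$2|c|^j$, $0<|c|<1$ & Gaussian autoregression, $\tau=\tau(x)$ & $-\tfrac14n^2\ln(1/|c|)$ & $D\sqrt{\ln N/[2\ln(1/|c|)]}$\\
$Cj^{-a}$, $a>0$ & square-integrable density ($a=\tfrac12$) & $-a\,n\ln n$ & $D\ln N/(4a\ln\ln N)$
\end{tabular}
\end{ruledtabular}
\end{table}

The constant $D$ also controls the REM transition. In the Gaussian approximation of Ref.~\cite{gla}, with $\operatorname{var}(T_n)\approx n\sigma_T^2$, Eq.~\eqref{eq:D} gives $D=\Lambda^2\sigma_T^2$. The FDE then freezes at $n=2\ln M/D$. Since $k_*=o(\ln N)$, an optimal estimator uses windows far too short to freeze. Rare lineages nevertheless affect every estimator through the diverging factor in Eq.~\eqref{eq:cor}.

\section{An explicit estimator for unknown spectra}\label{sec:adaptive}

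The estimator in Eq.~\eqref{eq:mindist} requires the class $\cM$ to be known. We now give one that uses only the data. It looks for a value of $\ell$ at which a short linear filter turns the sequence $\hat Y_j(\ell)$ into a constant.

Assume $n\ge\ln N$. Let $\hat\Lambda_{\rm FDE}$ solve $\hat Y_j(\ell)=1$ for $j=\lceil\sqrt{\ln N}\rceil$. For $2\le m\le\frac12\ln N$, form the Hankel matrix $\hat G_m(\ell)=[\hat Y_{i+j}(\ell)]_{0\le i,j\le m}$, and put $\eta_m=2^mN^{-1/2}$. With $\mathbf 1$ the vector of ones, define
\begin{equation}\label{eq:Phi}
\Phi_m(\ell)=\min_{p\in\mathbb R^{m+1}}\Big\{\|\hat G_m(\ell)p-\mathbf1\|^2+\eta_m^2\|p\|^2\Big\}
=\mathbf1^{\sf T}\big[I+\eta_m^{-2}\hat G_m(\ell)^2\big]^{-1}\mathbf1 .
\end{equation}
Let $\hat\Lambda_m$ be the smallest minimizer of $\Phi_m$ on the interval $|\ell-\hat\Lambda_{\rm FDE}|\le(\ln N)^{-1/4}$. We select the order by Lepski's rule \cite{lepski}. Let $\hat m$ be the least $m$ such that
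\begin{equation}\label{eq:lepski}
|\hat\Lambda_m-\hat\Lambda_{m'}|\le2\cdot3^{m'}N^{-1/2}\qquad\text{for all }m<m'\le\tfrac12\ln N .
\end{equation}

\begin{theorem}\label{thm:adaptive}
For every class $\cM$ and every $\epsilon>0$ there is $C_\epsilon$ such that, for all large $N$ and all $n\ge\ln N$,
\begin{equation}
\sup_{\cM}\ \mathbb P\Big(|\hat\Lambda_{\hat m}-\Lambda|>C_\epsilon\,3^{k_N}N^{-1/2}\Big)\le\epsilon .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. One procedure thus has error $N^{-1/2+o(1)}$ in probability for every model considered here. It has error of order $N^{-1/2}$ when finitely many modes are inherited. Compared with Eq.~\eqref{eq:cor}, the constant $D/2$ in the subpolynomial factor is replaced by $\ln3$.

\section{Conclusions}

We have determined the optimal accuracy of growth rate inference for hidden Markov phenotypes, up to constants when the inherited spectrum is summable. The $1/n$ bias and the freezing transition belong to particular estimators. What no estimator can remove is the superexponentially small bias $b_n$ and the slowly growing factor $e^{Dk_*/2}$.

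The formula also bears on experimental design. Lineages should last at least $k_N=o(\ln N)$ divisions. Beyond that length, to the precision of Eq.~\eqref{eq:cor}, only the total number of cell cycles matters.

These are worst-case results over a class, and a correctly specified parametric model can do better. We have not optimized constants or tested Eq.~\eqref{eq:Phi} on experimental data. For spectra that are not summable, the subexponential gap in Eq.~\eqref{eq:general} remains open. So does the smallest loss that must be accepted when the spectrum is unknown.

\appendix

\section{Connection to other work}\label{app:other}

\subsection{Large deviation functions and leading eigenvalues}

Rohwer, Angeletti and Touchette \cite{rohwer} describe the range in which empirical generating functions converge. Estimators of exponents defined by equations like Eq.~\eqref{eq:gel} have been studied in queueing theory \cite{duffy} and in risk theory \cite{cossette}. Like Ref.~\cite{gla}, these works analyze specific procedures. When the Markov state is observed, Christensen \cite{christensen} estimates the leading eigenvalue of a similar operator at rate $N^{-1/2}$, under regularity conditions. Corollary~\ref{cor} shows that this rate is lost for hidden states over any class that allows infinitely many modes. We know of no earlier determination of the minimax error for these classes.

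Hu and Wager \cite{huwager} study a related problem: evaluating a policy in a partially observed decision process. They balance exponentially growing importance weights against a truncation bias, and obtain polynomial minimax rates under mixing and overlap assumptions. Equation~\eqref{eq:E} has the same type of balance, but its bias term involves the whole hidden spectrum.

\subsection{Krylov methods and spectral estimation}

Products of singular values are known to bound the residuals of Krylov iterations for compact operators \cite{nevanlinna,moret}. Lemma~\ref{lem:poly} adapts that argument, in the determinant form used by Moret \cite{moret}. It adds control of the polynomial's coefficients, which is needed for noisy moments. Recovering exponentials from Hankel matrices goes back to Prony, and Eq.~\eqref{eq:Phi} resembles Capon's spectral estimator \cite{capon}. Related moment methods are used for hidden Markov models with finitely many states \cite{hsu}.

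\section{Derivation of the extrapolation bound}\label{app:extra}

Jensen's inequality and $\tau\ge1$ give $\ln2/A\le\Lambda\le\ln2$. For complex $\ell$ near $\Lambda$, the function $\tau e^{-\ell\tau}$ is uniformly bounded. Therefore
\begin{equation}\label{eq:lip}
\|K_\ell-K\|+\|K_{2\ell}-K_{2\Lambda}\|\le C|\ell-\Lambda|,\qquad
\sigma_j(K_\ell)\le s_j+C|\ell-\Lambda|\quad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:pert}
There are $\delta_0>0$ and $\kappa<1$ with the following property. If $\ell$ is real and $\delta=|\ell-\Lambda|\le\delta_0$, then $K_\ell$ has a simple real eigenvalue $\lambda\in[1/2,2]$, with spectral projection $P_\ell$, such that
\[
\|P_\ell-P\|\le C\delta,\qquad\|K_\ell^j(I-P_\ell)\|\le C\kappa^j,\qquad\delta\le C|1-\lambda| .
\]
\end{lemma}

\begin{proof}
Put $\kappa=e^{-1/(2A)}$. By (i), the resolvent
\[
(z-K)^{-1}=\frac P{z-1}+\sum_{j\ge0}z^{-j-1}(K^j-P)
\]
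is bounded by $C$ where $|z|\ge\kappa$ and $|z-1|\ge(1-\kappa)/2$. By Eq.~\eqref{eq:lip} and a Neumann series, the resolvent of $K_\ell$ differs from it there by at most $C\delta$. Integrating over the two boundary circles gives the eigenvalue and the first two bounds. The eigenvalue is real because it is the only one in a disc symmetric about the real axis.

Now $Y_j(\ell)=\lambda^j\langle1,P_\ell1\rangle+O(\kappa^j)$, with $\lambda>\kappa$ and $\langle1,P_\ell1\rangle\ge1/(2A)$. Since $T_j\ge j$, we have $|\ln[Y_j(\ell)/Y_j(\Lambda)]|\ge j\delta$. Letting $j\to\infty$ gives $|\ln\lambda|\ge\delta$.
\end{proof}

We shall twice use the following estimate. Let $t_j=s_j$ or $t_j=s_{\lceil j/2\rceil}$, and decrease $\delta_0$ so that $C\delta_0\le1/10$ in Eq.~\eqref{eq:lip}. By the mean value theorem, for all large $m$ and all $\delta\le\delta_0$,
\begin{equation}\label{eq:prod}
\prod_{j=1}^m(t_j+C\delta)-\prod_{j=1}^mt_j\le C\delta m\prod_{j=1}^{m-1}\Big(t_j+\frac1{10}\Big)\le3^{-m}\delta .
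\end{equation}
Write $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$.

\begin{lemma}\label{lem:poly}
Let $T$ be a bounded operator on a real Hilbert space. Let $\mathcal H_0$ be a closed invariant subspace of finite codimension $d$, with $\|T^j|_{\mathcal H_0}\|\le C\kappa^j$ for all $j$. Suppose that the determinant of $T$ on the quotient by $\mathcal H_0$ has modulus at least $1/2$. For every $g\in\mathcal H_0$ and $m\ge1$, there is a real polynomial $p$ of degree at most $m$ with
\[
p(1)=1,\qquad\|p\|_1\le\Gamma,\qquad\|p(T)g\|\le2\Gamma\,\|g\|\prod_{j=0}^{m+d-1}\sigma_j(T).
\]
Here $\Gamma=\exp(C'\sum_{j<m}\sigma_j(T))$, and $C'$ depends only on $C$ and $\kappa$.
\end{lemma}

\begin{proof}
Assume $g\ne0$. Let $q$ be the characteristic polynomial of the compression of $T$ to $V=\operatorname{span}(g,Tg,\dots,T^{m-1}g)$. If $V$ is invariant, then $q(T)g=0$.

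Otherwise, orthonormalize $g,Tg,\dots,T^mg$ to obtain $g_0,\dots,g_m$. By the Cayley--Hamilton theorem, $q(T)g$ is the component of $T^mg$ orthogonal to $V$. Hence
\[
\frac{\|q(T)g\|}{\|g\|}=\prod_{i<m}|\langle g_{i+1},Tg_i\rangle|=\big|\det[\langle g_{i+1},Tg_j\rangle]_{0\le i,j<m}\big|,
\]
because the matrix is triangular. Append an orthonormal basis of $\mathcal H_0^\perp$ to each of the systems $(g_1,\dots,g_m)$ and $(g_0,\dots,g_{m-1})$. Since $\mathcal H_0$ is invariant, the enlarged matrix is block triangular, and its new diagonal block represents $T$ on the quotient. Its singular values are at most those of $T$. In both cases, then,
\[
\|q(T)g\|\le2\|g\|\prod_{j<m+d}\sigma_j(T).
\]

By Weyl's inequality, the sum of the moduli of the eigenvalues of a matrix is at most the sum of its singular values. The roots $\mu$ of $q$ therefore satisfy $\sum|\mu|\le\sum_{j<m}\sigma_j(T)$. Put $\kappa'=(1+\kappa)/2$ and, counting multiplicities, define
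\[
p(t)=\prod_{|\mu|\le\kappa'}\frac{t-\mu}{1-\mu}.
\]
This polynomial is real. For a retained root, $(1+|\mu|)/|1-\mu|\le e^{C'|\mu|}$. For a discarded root, the inverse of $T-\mu$ on the complexification of $\mathcal H_0$ has norm at most $C/(\kappa'-\kappa)\le e^{C'|\mu|}$. Multiplying these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
Let $\delta=|\ell-\Lambda|$, and take $k_0$ so large that $\delta\le\delta_0$. Put
\[
T=K_\ell\oplus\tilde K,\qquad\mathcal H_0=\ker P_\ell\oplus\ker\tilde P,\qquad f=(1,-1),\qquad g=(T-I)(T-\lambda I)(1,1).
\]
Then $g\in\mathcal H_0$, the codimension is two, and the determinant on the quotient is $\lambda$. Approximating each summand by an operator of rank $j$ shows that $\sigma_{2j+1}(T)\le\sigma_{2j}(T)\le s_j+C\delta$ for $j\ge1$. Also $\sigma_1(T)\le\sigma_0(T)\le2$.

Apply Lemma~\ref{lem:poly} with $m=k-1$, and use Eq.~\eqref{eq:prod} and $k\delta\le C_1$. We obtain $p$ with
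\begin{equation}\label{eq:p}
p(1)=1,\qquad\|p\|_1\le\Gamma_k,\qquad\|p(T)g\|\le\Gamma_k(b_k+3^{-k}\delta).
\end{equation}

Let $d_j=Y_j(\ell)-\tilde Y_j(\tilde\Lambda)$, so that $d_0=0$. Then
\[
\langle f,T^jg\rangle=(d_{j+2}-\lambda d_{j+1})-(d_{j+1}-\lambda d_j).
\]
By Lemma~\ref{lem:pert} and (i), $d_{j+1}-\lambda d_j\to-(1-\lambda)\langle1,\tilde P1\rangle$. Let $R$ be the inverse of $I-T$ on $\mathcal H_0$, which has norm at most $C$. Summing over $j$ gives
\begin{equation}\label{eq:tele}
\langle f,Rg\rangle=-(1-\lambda)\langle1,\tilde P1\rangle-d_1 .
\end{equation}

The polynomial $p_1(t)=(1-p(t))/(1-t)$ has degree at most $k-2$. Its coefficients are tail sums of those of $p$, so each is at most $\Gamma_k$ in modulus. Since $Rg=p_1(T)g+Rp(T)g$, Eq.~\eqref{eq:p} yields
\[
|\langle f,Rg\rangle|\le C\Gamma_k\Big[\sum_{j\le k}|d_j|+b_k+3^{-k}\delta\Big].
\]
By Eq.~\eqref{eq:tele}, Lemma~\ref{lem:pert} and $\langle1,\tilde P1\rangle\ge1/A$, the same bound holds for $\delta$. Finally $\Gamma_k=e^{o(k)}$, so for $k\ge k_0$ the last term can be absorbed into the left-hand side.
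\end{proof}

\section{Derivation of the sampling error}\label{app:noise}

We prove Proposition~\ref{prop:noise}. If $\|T^i\|\le a\rho^i$ for all $i\ge0$, expanding the power gives $\|(T+E)^i\|\le a(\rho+a\|E\|)^i$. For complex $\ell$ with $|\ell-\Lambda|\le2\delta$, conditions (i), (ii) and Eq.~\eqref{eq:lip} therefore imply
\[
\|K_\ell^i\|\le Ce^{Ci\delta},\qquad\|(2K_{2\operatorname{Re}\ell})^i\|\le Ce^{(D+C\delta)i}.
\]
Let $W_i=2^je^{-\ell(T_{i+j}-T_i)}$ be the weight of the window that starts after division $i$. For overlapping windows, $0\le i\le j$, the Markov property gives
\[
\E[W_0\overline{W_i}]=\int K_\ell^i\,(2K_{2\operatorname{Re}\ell})^{j-i}K_{\bar\ell}^i1\,d\pi .
\]
Their covariance is thus at most $Ce^{Cj\delta}e^{D(j-i)}$ in modulus. For $i>j$ the covariance equals
\[
\int K_\ell^j\,(H^{i-j}-\Pi)\,K_{\bar\ell}^j1\,d\pi,
\]
which is at most $Ce^{Cj\delta}e^{-(i-j)/A}$ in modulus. Because $D>0$, the sum of these bounds over $i$ is at most $Ce^{Cj\delta}e^{Dj}$. Lineages are independent, so
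\[
\E|\hat Y_j(\ell)-Y_j(\ell)|^2\le Ce^{Cj\delta}v_j^2 .
\]
The function $\hat Y_j-Y_j$ is analytic. By Cauchy's formula, its maximum modulus on $|\ell-\Lambda|\le\delta$ is at most twice its mean modulus on the circle $|\ell-\Lambda|=2\delta$. Minkowski's inequality completes the proof. \qed

\section{Construction of the two models}\label{app:pair}

We prove Proposition~\ref{prop:pair}. We may assume $b_{k-1}>0$. Put
\[
J=k-2,\qquad r=\lceil J/2\rceil,\qquad D_0=D-1/k .
\]
Let $\theta>0$ be a small constant depending only on $D$. Throughout, $k$ is large.

\subsection{Generation times and phenotypes}

Since $e^{D/2}<\sqrt2$, there is a two-valued random variable in $(0,\sqrt2)$ with mean one and second moment $e^{D/2}$. Shrink it toward its mean to obtain $\omega$ with $\E[\omega^2]=e^{D_0/2}$. Write $\omega=\omega(t)=\sqrt2e^{-\Lambda_0t}$, where $\Lambda_0>0$ depends only on $D$ and is so small that $t\ge1/2$. Then $t$ is bounded in terms of $D$. Each generation time will be a sum $\tau=t+t'$. Under the reference law, $t$ and $t'$ are independent copies. Set
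\[
\xi(t)=\omega(t)-1,\qquad w=\omega(t)\omega(t').
\]
We have $|\xi|\le1$ and $0<w\le2$. Under the reference law, $\E[\xi]=0$, $\E[w]=1$ and $\E[w^2]=e^{D_0}$.

We next choose a finite phenotype space with law $\pi$, and functions $\bu,\bu'$ on it with components indexed by $0,\dots,r$, such that
\begin{equation}\label{eq:bi}
\int\bu\,d\pi=\int\bu'\,d\pi=0,\qquad\int\bu'\bu^{\sf T}d\pi=I .
\end{equation}
There are two cases.

\emph{Summable $s_j$.} Let $\pi$ be uniform on $\{-1,1\}^{r+1}$ and $\bu(x)=\bu'(x)=x$. Put $\alpha=\theta$. Choose $\theta'\in(0,\theta]$ with $\sum_j\min(s_j,\theta')\le\theta$.

\emph{General $s_j$.} Use the space $\{0,\dots,r,*\}$, with $\pi(j)=k^{-2}$ and the remaining mass on $*$. Put $\alpha=\theta/k$, $\theta'=\theta$, and
\[
u_j=k1_{\{j\}}-\frac1k,\qquad u'_j=k1_{\{j\}}-\frac{1_{\{*\}}}{k\pi(*)} .
\]
The Gram matrices of these two systems have entries $\delta_{ij}-k^{-2}$ and $\delta_{ij}+k^{-2}/\pi(*)$.

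In both cases Eq.~\eqref{eq:bi} holds. As maps from $\mathbb R^{r+1}$ to $L^2(\pi)$, $\bu$ and $\bu'$ have norms at most $1$ and $1+1/k$, respectively.

\subsection{The hidden loop}

For a number $\zeta\in(0,1]$ to be chosen, put
\[
\beta_j=\frac{\zeta e^{-D_0}\min(s_j,\theta')}{1+1/k}.
\]
The two models correspond to $z=1$ and $z=1/2$. Let $S$ be the matrix whose only nonzero entries are $S_{j,j+1}=\beta_j$ for $1\le j<r$, and $S_{r,1}=z\beta_r$. In terms of the standard basis, define
\[
(\ba,\ba')=\begin{cases}(\alpha\be_1,\ \alpha\be_r),&J=2r-1,\\ (\alpha(\be_1+\be_0),\ \alpha(\be_1-\be_0)/z),&J=2r.\end{cases}
\]
The numbers $\gamma_j=\ba^{\sf T}S^j\ba'$ vanish except for
\begin{equation}\label{eq:gamma}
\gamma_{J-r+ir}=\alpha^2\,\beta_1\cdots\beta_{J-r}\,(z\beta_1\cdots\beta_r)^i,\qquad i\ge0 .
\end{equation}
They are nonnegative and nondecreasing in $z$. They do not depend on $z$ for $j<J$. Since $s_j\to0$, the geometric means of $\beta_1,\dots,\beta_r$ and of $\beta_1,\dots,\beta_{J-r}$ tend to zero as $k\to\infty$. Hence
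\begin{equation}\label{eq:small}
\sum_j16^j\gamma_j\le e^{-k}.
\end{equation}

Given the phenotype $x$ of a cell, draw $(t,t',x')$ with density
\begin{equation}\label{eq:kernel}
\big[1+\xi(t)\,\bu(x)^{\sf T}\ba'\big]\big[1+\xi(t')\,\ba^{\sf T}\bu'(x')\big]+w\,\bu(x)^{\sf T}S\,\bu'(x')
\end{equation}
relative to the product of the reference law and $\pi$. Each bracket is at least $1-4\theta$. Moreover $\bu^{\sf T}S\bu'\ge-3\theta$. In the summable case this follows from $\sum\beta_j\le\theta$. In the general case, each row and column of $S$ has at most one nonzero entry, so the two negative terms in the expansion are at least $-\theta$ and $-\theta/\pi(*)$. The density is therefore positive for small $\theta$. It integrates to one over $(t,t',x')$ and also over $(t,t',x)$. It thus defines a model with stationary law $\pi$.

\subsection{Growth rates and membership in the class}

Let $m_0(\ell)$, $m_1(\ell)$ and $m_2(\ell)$ be the reference expectations of $\sqrt2e^{-\ell t}$ multiplied by $1$, $\xi(t)$ and $\omega(t)$, respectively. The kernel of $K_\ell$ is
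\begin{equation}\label{eq:Kl}
\big[m_0+m_1\bu(x)^{\sf T}\ba'\big]\big[m_0+m_1\ba^{\sf T}\bu'(x')\big]+m_2^2\,\bu(x)^{\sf T}S\,\bu'(x').
\end{equation}
For $\ell\ge0$, the first term has rank one and the second has norm $O(\theta)$. By Eq.~\eqref{eq:bi} and a Neumann series, a number $\mu\ge1/4$ is an eigenvalue exactly when
\begin{equation}\label{eq:secular}
\mu=m_0^2+m_1^2\sum_j\gamma_j\,(m_2^2/\mu)^j .
\end{equation}
Also $\|K_\ell-m_0^2\Pi\|=O(\theta)$. Suppose $m_0^2\ge1/3$. The resolvent argument of Lemma~\ref{lem:pert}, applied to $m_0^2\Pi$, gives a simple leading eigenvalue $\mu=m_0^2+O(\theta)$. Its projection $Q$ satisfies
\begin{equation}\label{eq:gap}
\|Q-\Pi\|=O(\theta),\qquad\|\mu^{-j}K_\ell^j-Q\|=O(2^{-j}),
\end{equation}
with absolute constants.

Let $U_z(\ell)$ be the right-hand side of Eq.~\eqref{eq:secular} at $\mu=1$. By Eq.~\eqref{eq:small}, $1\le U_z(\Lambda_0)\le1+Ce^{-k}$, and $-C\le U_z'\le-1/2$ near $\Lambda_0$. The growth rate $\Lambda^{(z)}$ is the nearby root of $U_z=1$, so
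\begin{equation}\label{eq:near}
\Lambda_0\le\Lambda^{(z)}\le\Lambda_0+Ce^{-k}.
\end{equation}

We now check the three conditions. Equation~\eqref{eq:gap} at $\ell=0$ and $\ell=\Lambda^{(z)}$ gives (i) for $A\ge A_0(D)$. At $\ell=2\Lambda^{(z)}$, Eqs.~\eqref{eq:small}, \eqref{eq:secular} and \eqref{eq:near} give
\[
2\mu\le2m_0(2\Lambda_0)^2+Ce^{-k}=e^{D_0}+Ce^{-k}\le e^D .
\]
With Eq.~\eqref{eq:gap}, this proves (ii). Finally, $m_2(\Lambda^{(z)})^2\le m_2(\Lambda_0)^2=e^{D_0}$. Equation~\eqref{eq:Kl} then gives $\sigma_j(K)\le e^{D_0}(1+1/k)\beta_j\le s_j$ for $1\le j\le r$, and $\sigma_j(K)=0$ for $j>r$. This proves (iii).

From here on, $\gamma_j$ refers to $z=1$, and tildes refer to $z=1/2$. Put $\Delta=e^{JD_0}\gamma_J$. We have $\gamma_J-\tilde\gamma_J=\gamma_J/2$ and $m_1(\Lambda_0)=\E[\xi^2]\ge1/C$. Keeping only the term $j=J$ shows that $U_1-U_{1/2}\ge\Delta/C$ on the interval \eqref{eq:near}. Therefore
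\begin{equation}\label{eq:shift}
\Lambda^{(1)}-\Lambda^{(1/2)}\ge\Delta/C .
\end{equation}
Only finitely many $s_j$ exceed $\theta'$. By Eq.~\eqref{eq:gamma}, varying $\zeta$ thus lets $\Delta$ take any value in $(0,\alpha^2b_{k-1}/C]$.

\subsection{Relative entropy}

We allow both parts $t_i,t_i'$ of every generation time to be observed. This can only increase the relative entropy. Let $R_i$ be the density of the first $i$ pairs relative to the independent reference law. Add a basis vector $\be$ for the constant function, with $S\be=S^{\sf T}\be=0$. Integrating out the phenotypes with Eq.~\eqref{eq:bi} gives
\[
R_i=\be^{\sf T}\prod_{l=1}^i\Big[(\be+\xi(t_l)\ba')(\be+\xi(t'_l)\ba)^{\sf T}+w_lS\Big]\be .
\]
In the expansion, the first and last factors must contribute their rank-one terms. Thus $R_1=1$. For $i\ge2$, group the terms by the last position before $i$ at which the rank-one term is chosen. We obtain
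\begin{equation}\label{eq:R}
R_i=R_{i-1}+\sum_{j\le i-2}\gamma_jF_{ij}R_{i-j-1},\qquad F_{ij}=\xi(t'_{i-j-1})\,w_{i-j}\cdots w_{i-1}\,\xi(t_i).
\end{equation}
For $i\le k-1$ this involves only $j<J$, which proves (a).

Write the conditional density as $R_i/R_{i-1}=1+X_i$, with $X_1=0$. Then
\[
X_i=\sum_{j\le i-2}\gamma_jF_{ij}\prod_{l=1}^j(1+X_{i-l})^{-1}.
\]
Since $|F_{ij}|\le2^j$, induction and Eq.~\eqref{eq:small} give $|X_i|,|\tilde X_i|\le1/k$. Subtracting the two recursions gives
\begin{equation}\label{eq:diff}
|X_i-\tilde X_i|\le\sum_{J\le j\le i-2}\gamma_je^{2j/k}|F_{ij}|+\sum_{j\le i-2}2\cdot4^j\gamma_j\sum_{l=1}^j|X_{i-l}-\tilde X_{i-l}| .
\end{equation}

Take $L^2$ norms under the model $z=1$. Its conditional densities are at most $1+1/k$, so $\|F_{ij}\|_2^2\le e^{j(D_0+1/k)}$. By Eq.~\eqref{eq:small}, the coefficients of the double sum add up to at most $1/2$. Hence
\[
\max_i\|X_i-\tilde X_i\|_2\le2\sum_{j\ge J}\gamma_je^{jD_0/2+3j/k}\le C\gamma_Je^{JD_0/2}\le C\Delta e^{-Dk/2}.
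\]
The middle inequality holds because, by Eq.~\eqref{eq:gamma}, the ratio of successive nonzero terms tends to zero as $k\to\infty$.

Relative entropy is at most the $\chi^2$ divergence. By the chain rule, step $i$ therefore contributes at most $4\|X_i-\tilde X_i\|_2^2$. Steps $i<k$ contribute nothing. The relative entropy for the full data set is thus at most
\[
CM(n-k+1)\Delta^2e^{-Dk}=C\Delta^2/v_k^2 .
\]
Choose $\Delta=\min(\alpha^2b_{k-1},v_k)/C$ with $C$ large. This proves (b), and Eq.~\eqref{eq:shift} gives (c). In the summable case $\alpha$ does not depend on $k$, so the factor $k^2$ is absent. \qed

\section{Convergence of the explicit estimator}\label{app:adaptive}

We prove Theorem~\ref{thm:adaptive}. Let $m_0$ be a large constant depending on $\epsilon$ and $\cM$, and put $m_1=\max(m_0,k_N)$. For large $N$ we have $m_1\le\frac12\ln N$.

For $j=\lceil\sqrt{\ln N}\rceil$, Proposition~\ref{prop:noise} and (i) show that $\hat Y_j(\Lambda)\in[1/C,C]$ with probability tending to one. On that event $|\hat\Lambda_{\rm FDE}-\Lambda|\le C/j$. The search interval then contains $\Lambda$ and lies within $\delta_N=2(\ln N)^{-1/4}$ of it.

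Let $G_m(\ell)=[Y_{i+j}(\ell)]_{0\le i,j\le m}$. Splitting a Hankel matrix into antidiagonals gives $\|\hat G_m-G_m\|\le\sum_{j\le2m}|\hat Y_j-Y_j|$. Proposition~\ref{prop:noise} and Eq.~\eqref{eq:v} imply
\[
\mathbb P\Big(\sup_{|\ell-\Lambda|\le\delta_N}\|\hat G_m(\ell)-G_m(\ell)\|>\eta_m\Big)\le Cm\Big(\frac{e^{D+C\delta_N}}2\Big)^{2m}.
\]
Since $D<\ln2$, the sum over $m\ge m_0$ is at most $\epsilon/2$ for large $m_0$ and $N$. We work outside all these exceptional events, and fix $m\ge m_1$.

Let $\delta=|\ell-\Lambda|\le\delta_N$. Apply Lemma~\ref{lem:poly} with $T=K_\ell$, $\mathcal H_0=\ker P_\ell$, $g=(I-P_\ell)1$ and degree $m-1$. It gives a polynomial $p_\ell$ with $p_\ell(1)=1$ and $\|p_\ell\|_1\le\Gamma$. For large $m_0$ and $N$ we may take $\Gamma=1.1^m$. Since $s_1\cdots s_{m-1}\le b_m\le CN^{-1/2}$, Eq.~\eqref{eq:prod} shows that, for all $i\ge0$,
\begin{equation}\label{eq:filter}
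\big|\langle1,K_\ell^ip_\ell(K_\ell)1\rangle-\lambda^ip_\ell(\lambda)\langle1,P_\ell1\rangle\big|\le C\kappa^i\,\Gamma\,(N^{-1/2}+3^{-m}\delta).
\end{equation}
We identify polynomials with their coefficient vectors. The first term on the left is then the $i$th entry of $G_m(\ell)p_\ell$, for $i\le m$.

At $\ell=\Lambda$, use $p_\Lambda/\langle1,P1\rangle$ as a trial vector in Eq.~\eqref{eq:Phi}. This gives $\Phi_m(\Lambda)^{1/2}\le C\Gamma\eta_m$. The same bound holds at the minimizer $\ell=\hat\Lambda_m$. At that point there is therefore a vector $p$ with
\[
\|p\|\le C\Gamma,\qquad\|G_m(\ell)p-\mathbf1\|\le C\Gamma\eta_m .
\]
Put $q(t)=(t-\lambda)p_\ell(t)$. Then $q^{\sf T}\mathbf1=1-\lambda$ and $\|q\|\le C\Gamma$. Equation~\eqref{eq:filter} gives $\|G_m(\ell)q\|\le C\Gamma(N^{-1/2}+3^{-m}\delta)$. Because $G_m$ is symmetric,
\[
|1-\lambda|\le|q^{\sf T}(\mathbf1-G_mp)|+|p^{\sf T}G_mq|\le C\Gamma^2(\eta_m+3^{-m}\delta).
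\]
By Lemma~\ref{lem:pert}, the same bound holds for $\delta$, and its last term can be absorbed. Since $2\cdot1.1^2<3$, we conclude that
\[
|\hat\Lambda_m-\Lambda|\le C\Gamma^2\eta_m\le3^mN^{-1/2}\qquad\text{for all }m_1\le m\le\tfrac12\ln N .
\]
The order $m_1$ therefore passes the test \eqref{eq:lepski}, so $\hat m\le m_1$. Comparing $\hat\Lambda_{\hat m}$ with $\hat\Lambda_{m_1}$ gives $|\hat\Lambda_{\hat m}-\Lambda|\le3^{m_1+1}N^{-1/2}$. The theorem follows with $C_\epsilon=3^{m_0+1}$. \qed

\end{document}
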